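# The semidefinite relaxation of unequal sphere packing: a closed form, the exact tightness threshold, and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider packing $n$ spheres of given radii into a smallest ball in $\mathbb R^d$. We solve in closed form the semidefinite relaxation of Beck, Drori and Teboulle, which they proved tight for $n\le d$. The solution singles out a *core*, consisting of the $\kappa$ largest spheres. For $2\le\kappa\le d+1$, the relaxation is tight for all instances with core size $\kappa$ if and only if there are $n-\kappa$ unit vectors in $\mathbb R^{d+1-\kappa}$ with pairwise inner products at most $1/\kappa$. For fixed $\kappa$, this allows exponentially many spheres in $d$. For arbitrary radii, the relaxation is tight when $n\le d+1$, while the packing problem is NP-hard for $n\le d+d^\eta$, for every fixed $\eta>0$. When the container is an intersection of $k$ balls, the relaxation is tight if $n+k\le d+2$, and the problem is NP-hard for $n=2$, $k=d+1$.

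*Keywords:* Quadratic matrix programming; Semidefinite relaxations; Sphere packing; Spherical codes; NP-hardness

## 1. Introduction

A nonconvex quadratic problem can often be solved through its semidefinite relaxation (SDR) when it has few constraints compared with its amount of symmetry. This principle goes back to the rank bounds of Barvinok [2] and Pataki [13]. It was developed for quadratic matrix programming by Beck [3] and by Beck, Drori and Teboulle [4], and later by Wang and Kılınç-Karzan [18].

An application proposed in [4] is to place $n$ solid spheres of radii $r_1,\dots,r_n$ without overlap inside the intersection of $k$ balls with centers $c_l\in\mathbb R^d$ and radii $R_l\ge\max_i r_i$:

$$
(\mathrm{SP})\qquad
\begin{array}{ll}
\text{find} & x_1,\dots,x_n\in\mathbb R^d\\
\text{s.t.} & \|x_i-c_l\|\le R_l-r_i,\quad i=1,\dots,n,\ \ l=1,\dots,k,\\
& \|x_i-x_j\|\ge r_i+r_j,\quad i\ne j.
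\end{array}
$$

By [4, Proposition 4.2], the SDR of (SP) is tight when $n+k\le d+1$. This leaves open how many spheres the relaxation can really handle, and whether any efficient method can go substantially further.

For *equal* spheres in a single ball, the optimal packings with $n\le 2d$ are classical; see Rankin [14] and Kuperberg [11]. Rankin also settled the equal case in Hilbert space [15]. Unequal radii are usually treated by numerical optimization [5,17]. Packing unequal discs in a square or a triangle is NP-hard [8], but we know of no earlier hardness result for a ball.

Our starting point is that, for one container, the relaxation can be solved by hand. The least container radius that it allows is

$$
R^*=\min_t\ \frac{t}{\sqrt{2-\sum_{i=1}^n(1-t/r_i)_+^2}\;-\;1},\tag{1.1}
$$

where $n\ge2$ and $t$ ranges over the positive numbers for which the sum is less than $1$. The minimizer $\rho$ is unique. We call the spheres of radius greater than $\rho$ the *core*, and denote their number by $\kappa$.

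Let $A(D,\alpha)$ be the largest number of unit vectors in $\mathbb R^D$ with pairwise inner products at most $\alpha$. The main result, proved in Section 3, is that for $2\le\kappa\le d+1$ the exact number of spheres up to which the SDR is always tight, given the core size, is

$$
N_d(\kappa)=\kappa+A\!\left(d+1-\kappa,\ \tfrac1\kappa\right).\tag{1.2}
$$

If $\kappa>d+1$, the SDR is never tight. The size of the core is thus the relevant parameter, and the number of constraints can be exponentially larger than a rank bound permits.

**Example 1.1.** Take two spheres of radius $1/2$ and $n-2$ spheres of radius $1/3$. Then $R^*=1$, $\rho=1/3$ and $\kappa=2$. The SDR is tight exactly when $n-2$ is at most the kissing number in dimension $d-1$. For $d=3$ the extremal packing is Soddy's hexlet. For $d=9$ the threshold is $n=242$, whereas [4] guarantees $n\le9$.

Section 4 shows that without a restriction on the radii little more is possible. For one container, (SP) is NP-hard when $n\le d+d^\eta$, for any fixed $\eta>0$. For general $k$, the SDR is tight when $n+k\le d+2$, and (SP) is NP-hard when $n+k=d+3$, already with $n=2$. Both hardness results concern data written in binary. Section 5 derives an approximation guarantee for arbitrary radii, a tightness condition with no bound on $n$, and the unequal version of Rankin's theorem in Hilbert space.

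We use the classical inversive coordinates of spheres; see [12]. The correspondence between spherical codes and spheres touching a mutually tangent family appears in Chen [6]. The new point is that such a family, identified by (1.1), solves the relaxation for *every* list of radii.

*Notation.* We write $a_+=\max\{a,0\}$, and $x\cdot y$ for the Euclidean inner product. The identity and all-ones matrices are $I$ and $J$. We set $A(0,\alpha)=0$. For a single container, $R_d$ denotes the least radius of a ball in $\mathbb R^d$ into which the given spheres can be packed.

## 2. Preliminaries

The relaxation of [4] translates $c_1$ to the origin, writes (SP) in terms of the Gram matrix of $x_1,\dots,x_n,c_2,\dots,c_k$, and drops the bound on its rank. It is therefore feasible exactly when (SP) is feasible in some Euclidean space containing $\mathbb R^d$. For $k=1$, the least radius allowed by the SDR is $R_n$, and tightness in dimension $d$ means $R_d=R_n$.

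For $0\le\alpha\le\alpha'<1$ and $D\ge1$ we have

$$
A(D,\alpha)\ge\max\{2D,\ e^{D\alpha^2/2}\},\qquad A(D,\alpha')\ge A(D-1,\alpha)+2.\tag{2.1}
$$

The bound $2D$ and the last inequality follow by adding antipodal pairs in new coordinate directions. For the exponential bound, the caps $\{u:u\cdot u_i\ge\alpha\}$ around a maximal code cover the unit sphere, and each has normalized measure at most $e^{-D\alpha^2/2}$ [1, Lemma 2.2].

The next lemma describes packings by inner products in a Lorentzian space.

**Lemma 2.1.** *Let $R\ge\max_i r_i$, $b_0=-1/R$ and $b_i=1/r_i$. The spheres can be packed into a ball of radius $R$ in $\mathbb R^d$ if and only if a real quadratic space of signature $(d+1,1)$ contains vectors $v_0,\dots,v_n$ and $\omega\ne0$ such that*

$$
\langle\omega,\omega\rangle=0,\quad \langle v_i,\omega\rangle=-b_i,\quad \langle v_i,v_i\rangle=1,\quad \langle v_i,v_j\rangle\le-1\quad(i\ne j).\tag{2.2}
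$$

*Equality in the last condition corresponds to tangency, the index $0$ referring to the container.*

**Proof.** On $\mathbb R\times\mathbb R\times\mathbb R^d$ put
$$\langle(b,\beta,y),(b',\beta',y')\rangle=y\cdot y'-\tfrac12(b\beta'+b'\beta),\qquad\omega=(0,2,0).$$
Every space of this signature with a distinguished nonzero null vector is isometric to this one. The vectors $v$ with $\langle v,v\rangle=1$ and $\langle v,\omega\rangle=-1/r$ are exactly the vectors $v(x,r)=r^{-1}(1,\|x\|^2-r^2,x)$. They satisfy

$$
\langle v(x,r),v(x',r')\rangle=\frac{r^2+r'^2-\|x-x'\|^2}{2rr'}.
$$

Giving the container the signed radius $-R$, we see that the inequalities in (2.2) are the constraints of (SP). ∎

In these coordinates it is also clear that the form is positive semidefinite on $\omega^\perp$, and that its only null vectors there are the multiples of $\omega$.

Finally, we need a way to eliminate a vector that is required to be sufficiently obtuse to all the others.

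**Lemma 2.2.** *Let $m\ge2$, and let $c_{ij}=c_{ji}\in(-1,1)$ be given for distinct $i,j\in\{0,\dots,m\}$. Suppose that $c_{0j}<0$ and $c_{0j}+c_{ij}<0$ for all distinct $i,j\ge1$. Then $\mathbb R^d$ contains unit vectors $u_0,\dots,u_m$ with $u_i\cdot u_j\le c_{ij}$ if and only if $\mathbb R^{d-1}$ contains unit vectors $u'_1,\dots,u'_m$ with*

$$
u'_i\cdot u'_j\le\frac{c_{ij}-c_{0i}c_{0j}}{\sqrt{(1-c_{0i}^2)(1-c_{0j}^2)}}.
$$

**Proof.** Given the $u_i$, put $p_i=-u_0\cdot u_i\ge-c_{0i}$. We have $p_i<1$, since otherwise $u_i\cdot u_j=p_j>c_{ij}$. Write $u_i=-p_iu_0+\sqrt{1-p_i^2}\,u_i'$ with $u_i'\perp u_0$. Then

$$
u'_i\cdot u'_j\le\frac{c_{ij}-p_ip_j}{\sqrt{(1-p_i^2)(1-p_j^2)}}.
$$

The derivative of the right side in $p_i$ has the sign of $c_{ij}p_i-p_j$, which is negative on $[-c_{0i},1)\times[-c_{0j},1)$. The same holds for $p_j$, so the right side is largest at $(-c_{0i},-c_{0j})$. For the converse, define $u_i$ by the same formula with $p_i=-c_{0i}$. ∎

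## 3. The exact tightness threshold for a ball

Throughout this section $k=1$, $n\ge2$ and $r_1\ge\dots\ge r_n>0$. Define

$$
\Phi_R(t)=\Big(1+\frac tR\Big)^2+\sum_{i=1}^n\Big(1-\frac t{r_i}\Big)_+^2 .
$$

The number $R^*$ in (1.1) is the least $R>0$ for which $\Phi_R(t)\le2$ for some $t>0$.

**Lemma 3.1.** *The minimum in (1.1) is attained at a unique point $\rho$, and $(R^*,\rho)$ is the only pair of positive numbers satisfying $\Phi_R(t)=2$ and $\Phi_R'(t)=0$. Put $b_0=-1/R^*$, $b_i=1/r_i$, and $\lambda_a=1-\rho b_a>0$ for $a=0,\dots,\kappa$. Then*

$$
\sum_{a=0}^\kappa\lambda_ab_a=0,\qquad\sum_{a=0}^\kappa\lambda_a=\sum_{a=0}^\kappa\lambda_a^2=2.\tag{3.1}
$$

*Moreover, $\kappa\ge2$, $\ \sum_{a=1}^\kappa\lambda_a<1$ and $r_1<R^*$.*

**Proof.** The objective in (1.1) is continuous on an interval $(t_0,\infty)$ with $t_0>0$ and tends to infinity at both ends, so it attains its minimum. The function $\Phi_{R^*}$ is at least $2$, with equality exactly at the minimizers. It is strictly convex and differentiable, so $\rho$ is unique and $\Phi_{R^*}'(\rho)=0$.

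Conversely, suppose that $\Phi_R(t)=2$ and $\Phi_R'(t)=0$. Then $R\ge R^*$, and $\Phi_R\ge2$ everywhere by convexity. If $R>R^*$, we would have $\Phi_R(\rho)<2$. Hence $R=R^*$ and $t=\rho$.

The two equations for $(R^*,\rho)$ say that $\sum\lambda_a^2=2$ and $\sum\lambda_ab_a=0$. It follows that $\sum\lambda_a=\sum\lambda_a(1-\rho b_a)=2$. Since $\lambda_0>1$, the remaining weights sum to less than $1$. For $\kappa\le1$, the equations $\sum\lambda_a=\sum\lambda_a^2=2$ are incompatible with $\lambda_0>1$. Finally, $\lambda_0+\lambda_1<2$ gives $r_1<R^*$. ∎

The weights $\lambda_a$ certify a lower bound in all dimensions at once.

**Lemma 3.2.** *For every $d$ we have $R_d\ge R^*$. In any packing into a ball of radius $R^*$, the vectors $v_0,\dots,v_\kappa$ of Lemma 2.1 have Gram matrix $2I-J$, and $\sum_{a=0}^\kappa\lambda_av_a=2\rho\,\omega$.*

**Proof.** Consider a packing into a ball of radius $R^*$, and let $y=\sum_{a=0}^\kappa\lambda_av_a$. By (3.1), $y\perp\omega$. Therefore

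$$
0\le\langle y,y\rangle\le\sum_a\lambda_a^2-\sum_{a\ne a'}\lambda_a\lambda_{a'}=2\sum_a\lambda_a^2-\Big(\sum_a\lambda_a\Big)^2=0 .
$$

Equality forces $\langle v_a,v_{a'}\rangle=-1$ for $a\ne a'$, and it forces $y$ to be a multiple of $\omega$. The multiple is $2\rho$, because $\langle y,v_0\rangle=2\lambda_0-2=-2\rho b_0$.

In particular, the core spheres touch the boundary of the container. The packing cannot lie in a smaller concentric ball, so $R_d\ge R^*$. ∎

We can now prove the main result.

**Theorem 3.3.** *Let $R^*$, $\rho$ and $\kappa$ be as above.*

1. *The least container radius allowed by the SDR is $R^*$.*
2. *If $\kappa\le d+1$ and $n\le N_d(\kappa)$, then $R_d=R^*$.*
3. *If $R_d=R^*$, then $\kappa\le d+1$ and at most $N_d(\kappa)$ of the spheres have radius at least $\rho$.*

**Proof.** Since $\kappa\ge2$, the matrix $2I-J$ of order $\kappa+1$ is nonsingular and has signature $(\kappa,1)$. Let $E$ be a quadratic space with a basis $v_0,\dots,v_\kappa$ having this Gram matrix. The vector

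$$
z=\frac1{\kappa-1}\sum_{a=0}^\kappa v_a
$$

is the only vector of $E$ with $\langle z,v_a\rangle=-1$ for all $a$. It satisfies $\langle z,z\rangle=-(\kappa+1)/(\kappa-1)$. In the orthogonal sum of $E$ and the Euclidean space $\mathbb R^{d+1-\kappa}$, put

$$
v(u)=z+\sqrt{\frac{2\kappa}{\kappa-1}}\;u,\qquad u\in\mathbb R^{d+1-\kappa}.
$$

Then $\langle v(u),v(u')\rangle=(2\kappa\,u\cdot u'-\kappa-1)/(\kappa-1)$, and hence

$$
\langle v(u),v(u)\rangle=1\iff\|u\|=1,\qquad
\langle v(u),v(u')\rangle\le-1\iff u\cdot u'\le\frac1\kappa.\tag{3.2}
$$

To prove part 2, choose unit vectors $u_{\kappa+1},\dots,u_n\in\mathbb R^{d+1-\kappa}$ with pairwise inner products at most $1/\kappa$. Set
$$v_i=v(u_i)\quad(i>\kappa),\qquad\omega=\frac1{2\rho}\sum_{a=0}^\kappa\lambda_av_a.$$
By (3.1), the vector $\omega$ is null, $\langle v_a,\omega\rangle=-b_a$ for $a\le\kappa$, and $\langle v_i,\omega\rangle=-1/\rho$ for $i>\kappa$. The ambient space has signature $(d+1,1)$. Lemma 2.1 therefore gives a packing of the core, together with $n-\kappa$ spheres of radius $\rho$, into a ball of radius $R^*$ in $\mathbb R^d$. Shrinking the latter spheres to their prescribed radii gives $R_d\le R^*$, and Lemma 3.2 gives equality.

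Part 1 is the case $d=n$ of part 2, whose hypothesis then holds by (2.1).

For part 3, take a packing into a ball of radius $R^*$ in $\mathbb R^d$. By Lemma 3.2, the vectors $v_0,\dots,v_\kappa$ span a copy of $E$. Thus $\kappa\le d+1$, and $E^\perp$ is Euclidean of dimension $d+1-\kappa$. If $r_i=\rho$, then

$$
\sum_{a=0}^\kappa\lambda_a\langle v_a,v_i\rangle=2\rho\langle\omega,v_i\rangle=-2 .
$$

Each inner product on the left is at most $-1$, and the positive weights sum to $2$. All these inner products therefore equal $-1$, so $v_i=v(u_i)$ for some $u_i\in E^\perp$. By (3.2), there are at most $A(d+1-\kappa,1/\kappa)$ such indices. ∎

**Corollary 3.4.** *Let $2\le\kappa\le d+1$ and $n\ge\kappa$. The SDR is tight in dimension $d$ for every instance with $n$ spheres and core size $\kappa$ if and only if $n\le N_d(\kappa)$. In particular, it is tight whenever*

$$
n+\kappa\le2d+2\qquad\text{or}\qquad n\le\exp\!\Big(\frac{d+1-\kappa}{2\kappa^2}\Big).
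$$

*It is tight for all radii when $n\le d+1$, and this fails for $n=d+2$.*

**Proof.** Sufficiency follows from Theorem 3.3 and (2.1). For necessity, start with $\kappa$ equal spheres, all of which belong to the core, and add $n-\kappa$ spheres of radius $\rho$. By the characterization in Lemma 3.1, this changes none of $R^*$, $\rho$ and $\kappa$. Now apply part 3 of the theorem.

If $n\le d+1$, then $n+\kappa\le2d+2$. On the other hand, $d+2$ equal spheres have $\kappa=d+2$. ∎

**Remark 3.5.** Eliminating $\rho$ from (3.1) gives

$$
\Big(\sum_{a=0}^\kappa b_a\Big)^2=(\kappa-1)\sum_{a=0}^\kappa b_a^2,\qquad \rho=\frac{\kappa-1}{\sum_{a=0}^\kappa b_a}.
$$

The first identity is the Descartes–Soddy–Gosset relation in dimension $\kappa-1$. One can solve it for $b_0$ for each $\kappa=2,\dots,n$, and keep the solution with $b_0<0$, $\rho>0$ and $r_\kappa>\rho\ge r_{\kappa+1}$, where $r_{n+1}=0$. By Lemma 3.1 there is exactly one such solution. After sorting the radii, this solves the SDR with $O(n)$ arithmetic operations and square roots.

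## 4. Hardness just beyond the threshold

### 4.1. A single container

For equal radii, the packing problem is solved explicitly up to $n=2d$. Very small differences between the radii make it hard well before that point.

**Theorem 4.1.** *Fix $\eta>0$. It is NP-hard to decide whether $n$ spheres with given rational radii can be packed into the unit ball of $\mathbb R^d$, even when $n\le d+d^\eta$.*

**Proof.** We reduce from the problem of splitting positive integers $w_1,\dots,w_q$, with sum $T$, into three parts of equal sum. This problem is NP-hard: append to an instance of PARTITION [9] one item equal to half its total.

*Step 1: the instance.* Put

$$
p=q+4,\quad f=p^{\lceil1/\eta\rceil},\quad d=p+f,\quad n=2p+f,\quad K=T+1,\quad\gamma=\frac1{100T}.
$$

Then $n-d=p\le d^\eta$. Each sphere $i$ receives a label $z_i$:

- for each $l$, two *regular* spheres have label $\sqrt{w_l}$;
- four *special* spheres have label $K$, and four have label $-K$;
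- the remaining $f$ spheres, the *fillers*, have label $-4K$.

Let $\Theta_i=(8f+1)K^2-T/6+\gamma/2$ for special spheres, and $\Theta_i=0$ for all others.

Take $\varepsilon=(T+f)^{-C}$ for a sufficiently large absolute integer constant $C$. In this proof, $O(\varepsilon^a)$ denotes a quantity bounded in absolute value by $\varepsilon^a$ times a fixed polynomial in $T+f$ that does not depend on $C$. In polynomial time, compute rational radii satisfying

$$
\frac{\sqrt2\,r_i}{1-r_i}=1-\varepsilon z_i-\varepsilon^2\Theta_i+O(\varepsilon^3).
$$

All radii are close to $\sqrt2-1>1/3$. In any packing we thus have $\|x_i-x_j\|>2/3>\|x_j\|$, which implies $x_i\cdot(x_i-x_j)>0$. Moving a center radially outward therefore increases its distances to the other centers. We may assume that every sphere touches the boundary.

By the law of cosines, a packing exists if and only if there are unit vectors $u_i\in\mathbb R^d$ such that, for $i\ne j$,

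$$
u_i\cdot u_j\le c_{ij}:=1-\frac{2r_ir_j}{(1-r_i)(1-r_j)}
=\varepsilon(z_i+z_j)+\varepsilon^2(\Theta_i+\Theta_j-z_iz_j)+O(\varepsilon^3).
$$

*Step 2: removing the fillers.* Apply Lemma 2.2 to the fillers one after another. As long as all bounds have absolute value at most $10K\varepsilon$, one application changes each bound by at most $200K^2\varepsilon^2$. The bounds therefore remain equal to $\varepsilon(z_i+z_j)+O(\varepsilon^2)$ throughout.

The hypotheses of the lemma hold at every application, because $z_j-4K\le-3K$ and $z_i+2z_j-4K\le-K$. Each application subtracts $\varepsilon^2(z_i-4K)(z_j-4K)+O(\varepsilon^3)$. Consequently, a packing exists if and only if there are $2p$ unit vectors in $\mathbb R^p$, indexed by the regular and special spheres, with

$$
u_i\cdot u_j\le c'_{ij}=\varepsilon(z_i+z_j)+\varepsilon^2\big(\Theta_i+\Theta_j-z_iz_j-f(z_i-4K)(z_j-4K)\big)+O(\varepsilon^3).\tag{4.1}
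$$

Call a pair of spheres with labels $K$ and $-K$ a *special pair*. The average of the four bounds between two disjoint special pairs is

$$
\varepsilon^2\big(2K^2-T/3+\gamma\big)+O(\varepsilon^3).\tag{4.2}
$$

*Step 3: a solution of (4.1) consists of nearly antipodal pairs.* We use a third-moment trace argument, of the kind used by I. Balla for codes near Rankin's bound. Let $G$ be the Gram matrix of a solution, and put $H=I-G$. Its diagonal is zero and its entries lie in $[-O(\varepsilon),1]$. Hence $\operatorname{Tr}H=0$ and $\operatorname{Tr}H^3\ge-O(\varepsilon)$.

All eigenvalues $\mu$ of $H$ are at most $1$, and at least $p$ of them equal $1$. We also have

$$
\sum_\mu(\mu+1)^2(2-\mu)=4p+3\operatorname{Tr}H-\operatorname{Tr}H^3\le4p+O(\varepsilon).
$$

The $p$ eigenvalues equal to $1$ contribute $4p$. The other $p$ eigenvalues are therefore $-1+O(\sqrt\varepsilon)$, and so $H^2=I+O(\sqrt\varepsilon)$.

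It follows that each row $i$ contains an entry $H_{ii'}\ge1/(2\sqrt p)$. For $j\ne i$, the inequality $(H^2)_{ij}\ge H_{ii'}H_{i'j}-O(\varepsilon)$ gives $H_{i'j}=O(\sqrt\varepsilon)$. Hence $H_{ii'}=1-O(\sqrt\varepsilon)$, and the other entries of row $i$ are $O(\sqrt\varepsilon)$ as well. Thus $i\leftrightarrow i'$ is a perfect matching.

Write the two vectors of the $l$-th matched pair as $y_l\pm x_l$, with labels $z_l^\pm$, where $z_l^+\ge z_l^-$. Then $y_l\perp x_l$, $\|y_l\|=O(\varepsilon^{1/4})$, and $x_1,\dots,x_p$ have Gram matrix $I+O(\sqrt\varepsilon)$. In particular, they form a basis of $\mathbb R^p$.

Averaging (4.1) over the two members of pair $l$ gives
$$y_l\cdot y_{l'}+|y_l\cdot x_{l'}|\le O(\varepsilon)\qquad(l'\ne l).$$
Thus $M=\max_l\|y_l\|$ satisfies $M\le\sqrt{2p}\,(O(\varepsilon)+M^2)$. Since $M=O(\varepsilon^{1/4})$, we conclude that $M=O(\varepsilon)$.

*Step 4: a solution of (4.1) gives a partition.* Put $S_l=z_l^++z_l^-$. Averaging the four inequalities between two pairs, and using $y_l\cdot y_{l'}=O(\varepsilon^2)$, gives $S_l+S_{l'}\ge-O(\varepsilon)$.

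A pair containing a label $-K$ has either $S_l=0$ or $S_l\le-1$, and there are at least two such pairs. All of them must therefore have $S_l=0$. So the special spheres form four special pairs, which we number $s=1,\dots,4$. The remaining $q$ pairs are regular.

For a special pair $s$ and any pair $l\ne s$, averaging (4.1) over pair $s$ gives

$$
-\varepsilon z_l^--O(\varepsilon^2)\le y_s\cdot x_l\le\varepsilon z_l^++O(\varepsilon^2).
$$

For special $l$ this means $y_s\cdot x_l=\varepsilon K+O(\varepsilon^2)$. For regular $l$ it means $y_s\cdot x_l=\varepsilon\theta_{sl}+O(\varepsilon^2)$, with some $\theta_{sl}\in[-z_l^-,z_l^+]$. Expanding in the nearly orthonormal basis $(x_l)$, we obtain

$$
y_s\cdot y_{s'}=\varepsilon^2\Big(2K^2+\sum_{l\text{ regular}}\theta_{sl}\theta_{s'l}\Big)+O(\varepsilon^{5/2})\qquad(s\ne s').
$$

Comparison with (4.2) yields

$$
\sum_{l\text{ regular}}\theta_{sl}\theta_{s'l}\le-\frac T3+\frac76\gamma\qquad(s\ne s').\tag{4.3}
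$$

For a regular pair, put $h_l=(z_l^++z_l^-)/2$ and $e_l=(z_l^+-z_l^-)/2$, so that $|\theta_{sl}-e_l|\le h_l$. Direct expansion gives

$$
\begin{aligned}
D_l&:=\sum_{s<s'}\theta_{sl}\theta_{s'l}+(z_l^+)^2+(z_l^-)^2\\
&=\frac12\Big(\sum_s\theta_{sl}-e_l\Big)^2+\frac72e_l^2+\frac12\sum_s\big(h_l^2-(\theta_{sl}-e_l)^2\big).
\end{aligned}
$$

Every term in the last line is nonnegative. The squares of the regular labels sum to $2T$, so adding the six inequalities (4.3) gives $\sum_lD_l\le7\gamma$.

First, $e_l\le\sqrt{2\gamma}$, and hence $(z_l^+)^2-(z_l^-)^2\le4\sqrt{2\gamma T}<1$. These squares are integers, so $e_l=0$. We may thus renumber the regular pairs so that $z_l^\pm=\sqrt{w_l}$.

Next, we have
$$w_l-14\gamma\le\theta_{sl}^2\le w_l,\qquad\Big|\sum_s\theta_{sl}\Big|\le\sqrt{14\gamma}.$$
The signs $\sigma_{sl}=\operatorname{sign}\theta_{sl}$ therefore satisfy $\sqrt{w_l}\,|\sum_s\sigma_{sl}|\le\sqrt{14\gamma}+56\gamma<1$. Two of the four signs are positive and two are negative.

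Assign item $l$ to the unique part $s\in\{1,2,3\}$ for which $\sigma_{sl}=\sigma_{4l}$, and let $T_s$ be the sum of part $s$. Since $\theta_{sl}\theta_{4l}\ge w_l\sigma_{sl}\sigma_{4l}-14\gamma$, inequality (4.3) gives

$$
2T_s-T-14q\gamma\le-\frac T3+\frac76\gamma .
$$

Hence $3T_s<T+1$ for each $s$. By integrality, all three parts have sum $T/3$.

*Step 5: a partition gives a solution of (4.1).* Pair the regular spheres by their items, and form four special pairs. For a regular pair $l$, let $\sigma_{sl}=1$ if $s=4$ or item $l$ is in part $s$, and let $\sigma_{sl}=-1$ otherwise. Put $\theta_{sl}=(1-\gamma/T)\sqrt{w_l}\,\sigma_{sl}$. Then

$$
\sum_l\theta_{sl}\theta_{s'l}=-\Big(1-\frac\gamma T\Big)^2\frac T3\le-\frac T3+\frac23\gamma\qquad(s\ne s').\tag{4.4}
$$

Set $\theta_{ll'}=0$ unless $l$ is special and $l'$ is regular.

For $l\ne l'$, write the bound in (4.1) between the member $\tau=\pm1$ of pair $l$ and the member $\tau'=\pm1$ of pair $l'$ as

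$$
\alpha_{ll'}+\tau'\beta_{ll'}+\tau\beta_{l'l}+\tau\tau'\chi_{ll'},
$$

with $\alpha$ and $\chi$ symmetric. By (4.1),
$$\alpha_{ll'}=\frac\varepsilon2(S_l+S_{l'})+O(\varepsilon^2),\qquad\beta_{ll'}=\frac\varepsilon2(z_{l'}^+-z_{l'}^-)+O(\varepsilon^2),\qquad\chi_{ll'}=O(\varepsilon^2).$$

Choose a basis of unit vectors $x_l\in\mathbb R^p$ with $x_l\cdot x_{l'}=\chi_{ll'}$. Define $y_l$ by $y_l\cdot x_l=0$ and $y_l\cdot x_{l'}=\beta_{ll'}+\varepsilon\theta_{ll'}$. Then $\|y_l\|=O(\varepsilon)$. The inner product $(y_l+\tau x_l)\cdot(y_{l'}+\tau'x_{l'})$ exceeds its bound by at most

$$
y_l\cdot y_{l'}-\alpha_{ll'}+\varepsilon\big(|\theta_{ll'}|+|\theta_{l'l}|\big).
$$

If at least one of the two pairs is regular, this is at most $-\varepsilon\gamma/T+O(\varepsilon^2)$. If both are special, (4.2) and (4.4) bound it by $-\varepsilon^2\gamma/3+O(\varepsilon^3)$.

Normalizing the vectors $y_l\pm x_l$ changes these inner products by $O(\varepsilon^3)$. Within a pair, the inner product is close to $-1$. All the inequalities (4.1) therefore hold. ∎

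### 4.2. An intersection of balls

When $k$ is part of the input, a single extra unit in $n+k$ separates tightness from NP-hardness.

**Theorem 4.2.** *The SDR of (SP) is tight if $n+k\le d+2$. Problem (SP) with rational data is NP-hard for $n=2$ and $k=d+1$, even if the two spheres are congruent and the $k$ balls are congruent.*

**Proof.** Suppose that (SP) is feasible in a Euclidean space containing $\mathbb R^d$. Take $c_1=0$, and let $L$ be the span of the $c_l$. Let $u_i$ be the component of $x_i$ orthogonal to $L$, and let $u$ be the point of least norm in $\operatorname{conv}\{u_i\}$.

Since $u_i\cdot u\ge\|u\|^2$, translating all the $x_i$ by $-u$ increases no distance to any $c_l$. The vectors $u_i-u$ are linearly dependent. The translated configuration therefore spans at most $(k-1)+(n-1)\le d$ dimensions, and an isometry fixing $L$ moves it into $\mathbb R^d$.

For hardness we use the width of a simplex, whose NP-hardness is due to Gritzmann and Klee [10]. We include the short reduction in order to have an explicit gap. Let $w_0,\dots,w_d$ be an instance of PARTITION with sum $T$. Consider the $d$-simplex whose vertices are the coordinate unit vectors of $\mathbb R^{d+1}$ multiplied by $w_l^{-1/2}$.

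The values $s_l$ at the vertices of a unit linear functional parallel to the simplex are characterized by $\sum w_ls_l=0$ and $\sum w_ls_l^2=1$. For a prescribed range, a weighted variance is largest when all values are at the endpoints. The squared width of the simplex is therefore

$$
\min_{\emptyset\ne B\subsetneq\{0,\dots,d\}}\frac{T}{W_B(T-W_B)},\qquad W_B=\sum_{l\in B}w_l .
$$

This equals $4/T$ for a yes-instance and is at least $4T/(T^2-1)$ for a no-instance. By rational approximation, we obtain in polynomial time points $a_0,\dots,a_d\in\mathbb Q^d$ of norm at most $2$, and rationals $0<g<1$ and $0<\Delta\le3$, with the following property. The width $W$ of the points is at most $\Delta-g$ for a yes-instance and at least $\Delta+g$ for a no-instance.

Put $\varepsilon=g/8$ and $P=\{x:\|x-\varepsilon a_l\|\le1\text{ for all }l\}$. For a unit vector $\theta$, every $x\in P$ satisfies $\theta\cdot x\le1+\varepsilon\min_l\theta\cdot a_l$. On the other hand,
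$$\big(1+\varepsilon\min_l\theta\cdot a_l-4\varepsilon^2\big)\theta\in P,$$
because its squared distance from each $\varepsilon a_l$ is at most $(1-4\varepsilon^2)^2+4\varepsilon^2\le1$. Applying both facts to $\pm\theta$ gives

$$
2-\varepsilon W-8\varepsilon^2\le\operatorname{diam}P\le2-\varepsilon W .
$$

Let $r=1-\varepsilon\Delta/2$. Two spheres of radius $r$ fit into the intersection of the balls with centers $\varepsilon a_l$ and radius $1+r$ exactly when $\operatorname{diam}P\ge2-\varepsilon\Delta$. This holds precisely for the yes-instances. ∎

## 5. Applications

We return to a single container and the notation of Section 3.

### 5.1. Approximation for arbitrary radii

The threshold (1.2) also bounds the error of the relaxation when the core is large.

**Proposition 5.1.** *Let $2\le\ell\le d+1$ and $n\le N_d(\ell)$. For arbitrary radii,*

$$
R^*\le R_d\le\frac{\ell}{\ell-1}\,R^*.
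$$

*In particular, $R_d/R^*\le1+1/(2d+1-n)$ when $d+1\le n\le2d$.*

**Proof.** If $n\le\ell$, Corollary 3.4 gives $R_d=R^*$. Otherwise, multiply $r_1,\dots,r_\ell$ by $\ell/(\ell-1)$. This increases the value of the relaxation by at most the same factor.

Suppose that the new core has more than $\ell$ members. Then the new value of $\rho$ is less than $r_{\ell+1}$, so each of the new weights $\lambda_1,\dots,\lambda_\ell$ exceeds $1/\ell$. This contradicts Lemma 3.1.

The new core therefore has at most $\ell$ members. By (2.1), $N_d$ is nonincreasing, so Theorem 3.3 shows that the relaxation of the enlarged instance is tight. This proves the first assertion. For the second, take $\ell=2d+2-n$. ∎

For fixed $\delta>0$ and $n\le(2-\delta)d$, the relative error is thus $O(1/d)$. This order cannot be improved: for $d+2\le n\le2d$ unit spheres, $R_d=1+\sqrt2$ [11,14], while $R^*=1+\sqrt{2-2/n}$. In the same range, even the sharp Johnson–Lindenstrauss theorem of Jain [16] guarantees only an error of order $d^{-1/2}$.

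### 5.2. Arbitrarily many spheres in a fixed dimension

Spheres that are much smaller than $\rho$ count only fractionally toward the threshold.

**Proposition 5.2.** *Suppose that $\kappa\le d+1$. For $i>\kappa$, put $h_i=\lfloor\log_{1+\sqrt2}(\rho/r_i)\rfloor$. If*

$$
\sum_{i>\kappa}(2d)^{-h_i}\le A\!\left(d+1-\kappa,\tfrac1\kappa\right),
$$

*then $R_d=R^*$.*

**Proof.** The proof of Theorem 3.3 places $A(d+1-\kappa,1/\kappa)$ spheres of radius $\rho$ beside the core. Every ball in $\mathbb R^d$ contains $2d$ nonoverlapping balls that are smaller by the factor $1+\sqrt2$, with centers along its coordinate axes. Iterating gives a forest of $2d$-ary trees of nested balls.

By Kraft's inequality, we can choose nodes at the depths $h_i$ so that no chosen node equals or descends from another. Sphere $i$ fits into its node. ∎

For example, let $r_i=i^{-1/2}$ and $n\ge3$. Remark 3.5 gives $\kappa=3$, $\rho\approx0.5616$ and $R^*\approx1.7100$. Fewer than $3.2\,(1+\sqrt2)^{2h+2}$ indices have $h_i=h$, so for $d=9$ the sum in the proposition is less than $28$. The $E_7$ code gives $A(7,1/3)\ge56$ [7]. Hence $R_d=R^*$ for every $d\ge9$ and every $n\ge3$.

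### 5.3. Packings in Hilbert space

**Proposition 5.3.** *An infinite sequence of spheres with radii $r_1,r_2,\dots$ can be packed into a ball of radius $R$ in $\ell_2$ if and only if, for some $t>0$,*

$$
\Big(1+\frac tR\Big)^2+\sum_{i\ge1}\Big(1-\frac t{r_i}\Big)_+^2\le2 .
$$

**Proof.** Suppose that a packing exists. By Theorem 3.3, for each $n\ge2$ the numbers $t\ge0$ satisfying the inequality truncated at $n$ form a nonempty compact set that excludes $0$. These sets are nested, and any point of their intersection satisfies the full inequality.

Conversely, the inequality and Theorem 3.3 give a packing of the first $n$ spheres for every $n$. The entries of the Gram matrices of the centers are bounded by $R^2$. A diagonal subsequence converges entrywise to a positive semidefinite kernel, which is the Gram matrix of a packing in $\ell_2$. ∎

For equal radii $r$, the condition becomes Rankin's criterion $r\le(\sqrt2-1)R$ [15].

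Two questions remain open. We do not know whether packing $d+j$ spheres into a ball is polynomially solvable for each fixed $j\ge2$. We also have no analogue of the closed form (1.1) for several containers.
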